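# LIMIT LAWS FOR THE MAXIMAL DEVIATION OF A SEQUENTIAL DENSITY ESTIMATOR BEYOND THE GAUSSIAN RANGE

Claude

*Autonomous unpublished manuscript*

SUMMARY. Limit distributions are obtained for the one-sided maximal deviations, suitably standardized, of Deheuvels' sequential density estimator. The kernel is non-negative, Lipschitz and compactly supported, the density is Hölder continuous and positive on the interval considered, and the bandwidths $h_n=cn^{-s}(\log n)^a$, $s>0$, have $nh_n$ bounded away from zero. If $nh_n\to\infty$, the limit is a Gumbel law, even where Gaussian standardization fails. If $h_n=c/n$, it is a Gumbel law shifted by a functional of the sample; here the downward deviation requires $c$ to exceed a threshold.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations with density $f$, let $h_n\to0$ and $\gamma_n=h_1+\dots+h_n\to\infty$. The estimator
$$f_n(x)=\gamma_n^{-1}\sum_{i=1}^n h_i\,\delta_{h_i}(x-X_i)$$
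can be updated one observation at a time. For $\delta_h=h^{-1}K(\cdot/h)$ it is due to Deheuvels (1974). Prakasa Rao (1979) allowed general delta-families and approached the uniform error through the centred Gaussian process $\rho_n$ with the covariance of $\gamma_n^{1/2}f_n$. In the kernel case his Theorem 3.4 states that
$$(-\log\Delta_n)^{-1/2}\sup_I(\pm\rho_n)\xrightarrow{p}(2\gamma M)^{1/2},\tag{1.1}$$
where $\Delta_n=\gamma_n^{-1}\sum_{i\le n}h_i^2$, $\gamma=\int K^2$ and $M=\sup_If$. His examples of bandwidths are $n^{-s}$, $0<s\le1$.

For non-recursive estimators the first order of the uniform error is known (Stute, 1982; Deheuvels and Mason, 1992), and so are Gumbel limits (Bickel and Rosenblatt, 1973; Giné and Nickl, 2010). For recursive ones there are pointwise laws of the iterated logarithm (Wegman and Davies, 1979) and uniform tail bounds (Formica, Ostrovsky and Sirota, 2024). These Gumbel limits rest on Gaussian approximation, which breaks down as $h_n$ approaches $1/n$.

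At $h_n=c/n$ the sum $\gamma_nf_n$ is a logarithmically correlated field of Poisson type. It is a smooth version of the covering number in Dvoretzky's problem, whose first order behaviour was studied by Fan (2002) and Barral and Fan (2005). Convergence in law of the maximum is known for branching random walks (Aïdékon, 2013) and for logarithmically correlated Gaussian fields (Madaule, 2015; Ding, Roy and Zeitouni, 2017). The present field is neither Gaussian nor indexed by a tree, and I know of no limit law for its maximum.

This paper replaces (1.1) by limit laws for the estimator itself, for the whole range $0<s\le1$ and for the intermediate bandwidths $c(\log n)^a/n$, $a>0$. The case $s<1$ is the expected analogue of the Bickel–Rosenblatt theorem. The main contribution is the case $s=1$. The hypotheses are narrower than Prakasa Rao's: the bandwidths have the stated form, the delta-family comes from a compactly supported Lipschitz kernel, and $f>0$ on $I$.

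The results are stated in Section 2 and reduced there to statements about a Poisson field. Sections 3 and 4 treat this field when $nh_n\to\infty$ and when $h_n=c/n$.

## 2. Maximal deviation of the sequential estimator

We assume the following throughout.

(i) $\delta_h=h^{-1}K(\cdot/h)$, where $K$ is a Lipschitz probability density vanishing outside $[-1,1]$.

(ii) $f$ is Lipschitz of order $\lambda\in(0,1]$ on $R$ and positive on a compact interval $I$ of length $|I|>0$.

(iii) $h_n=cn^{-s}(\log n)^a$ for large $n$, where $c>0$ and one of the following holds:
$$\text{(A) } 0<s<1;\qquad\text{(B) } s=1,\ a>0;\qquad\text{(C) } s=1,\ a=0.$$

(iv) For downward deviations in case (C), $c\,|\{K>0\}|\min_If>1$.

Put $S_n=\gamma_nf_n$, $m_n=ES_n$, $T_n=\log(1/h_n)$ and
$$\psi(\theta)=\int(e^{\theta K(v)}-1)\,dv,\qquad\psi^*(r)=\sup_\theta\{\theta r-\psi(\theta)\},\qquad\iota(\theta)=\theta\psi'(\theta)-\psi(\theta).$$
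Thus $\iota(\theta)\sim\gamma\theta^2/2$ at zero. On each half-line $\iota$ increases with $|\theta|$, with limits $\infty$ at $+\infty$ and $|\{K>0\}|$ at $-\infty$. We measure upward and downward deviations by
$$\Lambda_n^\pm(x)=\sup_{\pm\theta\ge0}\{\theta S_n(x)-m_n(x)\psi(\theta)\}.$$
This equals $m_n\psi^*(f_n/Ef_n)$ when $\pm(f_n-Ef_n)>0$, and zero otherwise. Its quadratic approximation is the usual statistic $\gamma_n(f_n-Ef_n)^2/(2\gamma Ef_n)$.

Let $\eta$ be a continuous centred Gaussian process with stationary increments and variance
$$\sigma^2(v)=\begin{cases}\dfrac{2(1-s)}{\gamma(1+s)}\,v^2\displaystyle\int K'^2&\text{in case (A)},\\[2mm]\dfrac{2(1+a)}{\gamma}\displaystyle\int_0^{|v|}\!\!\int\{K(y+r)-K(y)\}^2dy\,\frac{dr}r&\text{in case (B)}.\end{cases}$$
Set $\mathcal H(R)=E\exp\max_{0\le v\le R}\{\eta(v)-\sigma^2(v)/2\}$.

**Theorem 2.1 :** *Under* (i)–(iv), *for either sign and every real $z$,*
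$$P\Big\{\max_I\Lambda_n^\pm\le T_n-\varkappa\log T_n+z\Big\}\to E\exp(-We^{-z}),\tag{2.1}$$
*where $\varkappa$ and $W$ are as follows.*

(A) *$\varkappa=0$ and $W=\dfrac{|I|}{2\pi}\Big\{\dfrac{(1-s)\int K'^2}{(1+s)\gamma}\Big\}^{1/2}$.*

(B) *$\varkappa=1/2$ and $W=|I|\mathcal H/\sqrt{4\pi}$, where $\mathcal H=\lim_{R\to\infty}\mathcal H(R)/R\in(0,\infty)$.*

(C) *$\varkappa=3/2$. Let $\theta(x)$ be the root of $cf(x)\iota(\theta)=1$ with the chosen sign, and let $G_n=\theta S_n-m_n\psi(\theta)$. There is a bounded positive non-random function $\mathcal C_0$ such that, almost surely,*
$$W=\lim_{n\to\infty}\int_I\mathcal C_0(x)\{T_n-G_n(x)\}e^{G_n(x)}dx\in(0,\infty).\tag{2.2}$$

**Corollary 2.2 :** (a) *In cases* (A) *and* (B),
$$(\gamma_n/T_n)^{1/2}\max_I\pm(f_n-Ef_n)\xrightarrow{p}(2\gamma M)^{1/2}.$$

(b) *In these cases,* (2.1) *remains true with $\gamma_n(f_n-Ef_n)_+^2/(2\gamma Ef_n)$ in place of $\Lambda_n^+$ if and only if $s<1$ or $a>2$.*

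(c) *In case* (C), *$\max_I\pm(f_n-f)\xrightarrow{p}M|r_\pm-1|$, where $cM\psi^*(r_\pm)=1$ and $\pm(r_\pm-1)>0$.*

Proof : We have $\psi^*(1+v)=v^2/2\gamma-v^3\int K^3/6\gamma^3+O(v^4)$. In cases (A) and (B), $T_n/\gamma_n\to0$. So, with probability tending to one, the maximum of the quadratic statistic exceeds $\max\Lambda_n^+$ by an amount of exact order $T_n^{3/2}\gamma_n^{-1/2}$. This gives (b).

By the theorem, $\max\Lambda_n^\pm/T_n\to1$ in probability on every subinterval of $I$. Use $I$ for the upper bounds, and a short interval on which $f$ is nearly $M$ for the lower bounds. This gives (a). It also gives (c), since $M|r_\pm-1|$ increases with $M$ by convexity of $\psi^*$. ∎

Remark : For $h_n=n^{-s}$, $s<1$, we have $-\log\Delta_n\sim\min(s,1-s)\log n$, which agrees with $T_n$ only if $s\le1/2$. Statement (1.1) needs this restriction too. Indeed the correlations of $\rho_n$ at distances above $h_n^{1-\varepsilon}$ are at most $o(1)$, so Slepian's inequality gives $\sup_I\rho_n\ge(1-o_p(1))(2\gamma MT_n)^{1/2}$. Part (c) shows that $f_n$ is not uniformly consistent in case (C).

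We now pass to a Poisson process. Below, $C$ and $c_1$ are positive constants that may change from line to line.

Take a $C^1$ function $h$ on $[0,\infty)$ with $h(0)=1$ and $h'<0$. In cases (A) and (B) let $h(v)=cv^{-s}(\log v)^a$ for large $v$, and in case (C) let $h(v)=c/(c+v)$. Let $\tau_i$ be the arrival times of an independent unit Poisson process, and put $u_i=-\log h(\tau_i)$. The points $(X_i,u_i)$ form a Poisson process $\Pi$ on $R\times(0,\infty)$ with intensity $\mu(dy,du)=f(y)\nu(u)e^u\,dy\,du$. In the three cases, respectively,
$$\nu(u)\sim c_1u^{a/s}e^{u(1-s)/s},\qquad\nu(u)\sim cu^a,\qquad\nu(u)=c.\tag{2.3}$$
Write $\Gamma(t)=\int_0^t\nu$, $\epsilon_n=n^{-1/2}\log n$ and
$$\tilde S_t(x)=\sum_{u_i\le t}K(e^{u_i}(x-X_i)).$$
Let $\theta=\theta_t(x)$ be the root of $\Gamma(t)f(x)\iota(\theta)=t$ with the chosen sign. Then $|\theta|\asymp\vartheta:=(t/\Gamma(t))^{1/2}$, and $\log|\theta|$ is Lipschitz of order $\lambda$ on $I$, uniformly for large $t$.

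**Lemma 2.3 :** *Let $t=T_n+O(\epsilon_n)$ and $b=T_n+O(\log T_n)$. Then $\Lambda_n^\pm(x)>b$ is equivalent to $\theta S_n(x)-m_n(x)\psi(\theta)>b+o(1)$, where the $o(1)$ is non-random and uniform on $I$.*

Proof : Let $\theta_b$, of the chosen sign, solve $m_n\iota(\theta_b)=b$. The first inequality says that $\pm S_n>\pm m_n\psi'(\theta_b)$. Equivalently,
$$\theta S_n-m_n\psi(\theta)>b-m_n\{\psi(\theta)-\psi(\theta_b)-(\theta-\theta_b)\psi'(\theta_b)\}.$$
Since $m_n=\Gamma(t)f(x)(1+O(1/t))$, we have $\theta_b/\theta=1+O(t^{-1}\log t)$. The last term is therefore $O(t^{-1}\log^2t)$. ∎

**Lemma 2.4 :** *Almost surely $u_n=T_n+o(\epsilon_n)$. In cases* (B) *and* (C), *$S_n-\tilde S_{u_n}$ converges uniformly on $I$. In cases* (A) *and* (B) *it is uniformly $o(1/\vartheta)$, with $t=T_n$.*

Proof : The law of the iterated logarithm gives $h(\tau_i)/h_i=1+o(\epsilon_i)$. By Chernoff's bound and the Borel–Cantelli lemma, for any fixed $C'$, almost surely
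$$\max_{x\in I}\#\{2^j\le i<2^{j+1}:|X_i-x|\le C'h_i\}=O(j2^jh_{2^j}).\tag{2.4}$$
For large $i$, the $i$th term of $S_n-\tilde S_{u_n}$ is $O(\epsilon_i)$ and vanishes unless $|X_i-x|\le2h_i$. Hence the $j$th dyadic group contributes $O(j^22^{j/2}h_{2^j})$. This is summable if $s=1$. If $s<1$, the total is $O((1+n^{1/2-s})\log^Cn)$, while $\vartheta=O(n^{(s-1)/2}\log^Cn)$. ∎

## 3. Poisson field related to the estimator when $nh_n\to\infty$

We combine the block method of Pickands (1969) with a change of measure and a local limit estimate, in the manner of Yakir (2013). Case (B) resembles a branching random walk with increasing variance (Fang and Zeitouni, 2012).

For a bounded function $\phi(y,u)$ with bounded support, write
$$N(\phi)=\int\phi\,d(\Pi-\mu),\qquad\Psi(\phi)=\log Ee^{N(\phi)}=\int(e^\phi-1-\phi)\,d\mu,\qquad\|\phi\|^2=\int\phi^2d\mu.$$
Under the law $P_\phi$ with density $e^{N(\phi)-\Psi(\phi)}$, the process $\Pi$ is Poisson with intensity $e^\phi\mu$. Call $\phi$ *small* if $|\phi|\le C\vartheta$. Note that $\vartheta\to0$ in this section.

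**Theorem 3.1 :** *In cases* (A) *and* (B), *let $\phi_x=\theta_t(x)K(e^u(x-y))1_{u\le t}$ and $b=t-\varkappa\log t+z$. Then, as $t\to\infty$,*
$$P\Big\{\max_{x\in I}\,[N(\phi_x)-\Psi(\phi_x)]\le b\Big\}\to\exp(-We^{-z}).$$

We first localize the problem. Changes of $o(1)$ in the level are harmless, because the limit is continuous in $z$. Put
$$k=t-\log^2t,\ \ w=e^{-t}t^{-1/2}\ \text{ in (A)};\qquad k=\log^2t,\ \ w=e^{-t}\ \text{ in (B)};$$
and let $p=e^{-b}t^{-1/2}=we^{-z}$.

Let $Y(x)=\Gamma(k)^{-1/2}N(K(e^u(x-y))1_{u\le k})$. Both $Ee^{\pm2Y(x)}$ and $E\exp\{\pm2e^{-k}Y'(x)\}$ are bounded. By Jensen's inequality $Ee^{\max|Y|}\le C$ on each interval of length $e^{-k}$, so $\max_I|Y|=O_p(k)$. Since $\vartheta k\Gamma(k)^{1/2}\to0$, we may discard the scales $u\le k$.

Cut $I$ into *segments* of length $te^{-k}$ separated by gaps of length $2e^{-k}$. The fields on different segments are now independent. On a segment or gap with left end $x_0$, the relative variation of $\theta$ is $o(1/t)$. The same holds for $f$ within distance $e^{-k}$ of it. We may therefore redefine
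$$\phi_x=\theta_t(x_0)K(e^u(x-y))1_{k<u\le t}$$
there, and study the exceedances of $U(x)=N(\phi_x)$ over $\beta=b+\Psi(\phi_{x_0})$. All estimates below are uniform in $x_0$.

The function $\dot\phi_x=w\,\partial\phi_x/\partial x$ is small, and by (2.3)
$$\Psi(\phi_x)=\Psi(\phi_{x_0})+o(1),\quad\|\phi_x\|^2\sim2t,\quad\|\dot\phi_x\|\le C,\quad\int(e^{\phi_x}-1)\dot\phi_x\,d\mu=o(1).\tag{3.1}$$
The last integral would vanish for constant $f$, its integrand being a derivative in $y$. Taylor's formula and the Cauchy–Schwarz inequality now give, for small $\chi$ and fixed real $r$,
$$\Psi(\chi+r\dot\phi_x)\le\Psi(\chi)+C(1+\|\chi-\phi_x\|).\tag{3.2}$$

**Lemma 3.2 :** *Let $\chi,\omega$ be small, with $\|\chi\|^2\asymp t$. Let $D$ be an average of variables $|N(\omega_v)|$ with $\omega_v$ uniformly small. Then for all real $y$ and $0\le\varepsilon\le1/2$,*
$$E[e^{N(\omega)+D};\,y\le N(\chi)\le y+1]\le Ct^{-1/2}e^{-y}\sup_{v,\pm}e^{\Psi(\chi+\omega\pm\omega_v)},\tag{3.3}$$
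$$E[e^{N(\omega)+\varepsilon(N(\chi)-\beta)+D};\,N(\chi)+D>\beta]\le Ct^{-1/2}e^{-\beta}\sup_{v,\pm}e^{\Psi(\chi+\omega\pm3\omega_v)}.\tag{3.4}$$

Proof : For small $\phi$, the Berry–Esseen bound for the compound Poisson variable $N(\chi)$ under $P_\phi$ has error
$$O(\vartheta t^{-1/2})=o(t^{-1/2}).\tag{3.5}$$
Thus unit intervals have probability $O(t^{-1/2})$. By Jensen's inequality $e^D$ is at most an average of $e^{N(\omega_v)}+e^{-N(\omega_v)}$. Changing measure with $\phi=\chi+\omega\pm\omega_v$ gives (3.3). For (3.4), bound the indicator by $e^{2D}\min\{1,e^{2(N(\chi)-\beta)}\}$ and sum (3.3) over $y\in\beta+\mathbb Z$. ∎

Divide each segment into *cells* $Q=[x,x+w]$. The variable $D_Q=\int_Q|U'|$ is the average of $|N(\dot\phi_v)|$ over $v\in Q$. An exceedance in $Q$ implies the event $E_Q=\{U(x)+D_Q>\beta\}$. By (3.2) and (3.4),
$$P(E_Q)\le Cp.\tag{3.6}$$

**Lemma 3.3 :** *There are numbers $\pi_d\to0$ such that, for each $d\ge0$,*
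$$P\Big(E_Q\cap\bigcup E_{Q'}\Big)\le p\,(\pi_d+o(1)),$$
*the union being over the other cells of the segment at distance at least $dw$ from $Q$.*

Proof : By (3.6) we need only consider large $d$.

*Case* (A). Let $x'$ be the left end of $Q'$, $\chi=(\phi_x+\phi_{x'})/2$ and $\delta=\|\phi_x-\phi_{x'}\|$. Then
$$\Psi(\chi)=\tfrac12\Psi(\phi_x)+\tfrac12\Psi(\phi_{x'})-\tfrac12\int(e^{\phi_x/2}-e^{\phi_{x'}/2})^2d\mu.$$
By (3.2) and (3.4), with $D=D_Q+D_{Q'}$, we get $P(E_Q\cap E_{Q'})\le Cp\,e^{-c_1\delta^2+C\delta}$. Since $\int\{K(y+r)-K(y)\}^2dy\ge c_1\min(1,r^2)$, the scales $u\in[t-1,t]$ give $\delta^2\ge c_1\min(t,|x-x'|^2/w^2)$. A segment has $e^{O(\log^2t)}$ cells, so summing over $Q'$ proves the claim.

*Case* (B). Cells at distance at least $2e^{-k}$ are independent of $E_Q$ and contribute $o(p)$. Group the others into shells at distances in $[2e^{-r},2e^{1-r})$, where $r=t-j>k$ and $j\ge0$ is an integer. A shell has at most $Ce^j$ cells.

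Split $\phi_v=\phi_v^0+\phi_v^1$ according as $u\le r$ or $u>r$. Let $\tilde D$ be twice the total variation of $v\mapsto N(\phi_v^0)$ on $|v-x|\le8e^{-r}$. Then $D=D_Q+\tilde D$ has the form required in Lemma 3.2, with $\int|\omega_v|d\mu\le C\vartheta\nu(t)\le C/\vartheta$. Hence adding $\pm3\omega_v$ to a small function changes $\Psi$ by $O(1)$.

Condition on the points with $u\le r$ and on the points which affect $Q$. This determines $E_Q$ and leaves the part $u>r$ of the field on the shell independent. By the exponential Markov inequality and Jensen's inequality, the conditional probability that some $E_{Q'}$ occurs in the shell is at most
$$C\exp\{j+N(\phi_x^0)+\tilde D+\Psi(\phi_x^1)-\beta\}.$$
A probability is at most one, so we may raise this bound to a power $\varepsilon\in(0,1/2]$. Choose $\varepsilon$ with
$$(1+\varepsilon)2^{-a}<1<(1-\varepsilon)(2-2^{-a}).$$
Now integrate over $E_Q$, using (3.4) with $\chi=\phi_x$.

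If $r\le t/2$, take $\omega=\varepsilon\phi_x^0$ and take the parameter $\varepsilon$ of (3.4) to be zero. The bound is $Cp\,e^{\Theta}$, with
$$\begin{aligned}\Theta&=\varepsilon(j-b)+\Psi((1+\varepsilon)\phi_x^0)-(1+\varepsilon)\Psi(\phi_x^0)\\&\le\varepsilon\{-r+O(\log t)+(1+\varepsilon+o(1))\,t(r/t)^{1+a}\}\le-c_1r.\end{aligned}$$
If $r>t/2$, write $N(\phi_x^0)=N(\phi_x)-N(\phi_x^1)$ and take $\omega=-\varepsilon\phi_x^1$. Then
$$\begin{aligned}\Theta&=\varepsilon j+\Psi((1-\varepsilon)\phi_x^1)-(1-\varepsilon)\Psi(\phi_x^1)\\&=\varepsilon\{j-(1-\varepsilon+o(1))\,t(1-(r/t)^{1+a})\}\le-c_1j.\end{aligned}$$
It remains to sum over the shells with $j\ge\log d-2$ and $r>k$. ∎

**Lemma 3.4 :** *For fixed $R\ge0$, $\ P\{\max_{[x,x+Rw]}U>\beta\}\sim p\,\mathcal H(R)/\sqrt{4\pi}$.*

Proof : Put $\zeta=U(x)-\beta$ and $\eta_t(v)=U(x+wv)-U(x)$. The probability equals
$$e^{-b+o(1)}E_{\phi_x}\Big[e^{-\zeta};\ \zeta+\max_{[0,R]}\eta_t>0\Big].\tag{3.7}$$
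Let $\omega$ be a fixed finite linear combination of the functions $\omega_v=\phi_{x+wv}-\phi_x$. It is small with bounded norm, so
$$\Psi(\phi_x+\omega)-\Psi(\phi_x)=\int(e^{\phi_x}-1)\omega\,d\mu+\tfrac12\|\omega\|^2+o(1).\tag{3.8}$$
By (2.3) and $\theta^2f(x_0)\sim2t/(\gamma\Gamma(t))$, we have $\|\omega_v-\omega_{v'}\|^2\to\sigma^2(v-v')$. Taking $\omega=\omega_v$ in (3.8) and using (3.1) gives $\int(e^{\phi_x}-1)\omega_vd\mu\to-\sigma^2(v)/2$. Hence (3.8) converges to the corresponding logarithmic Laplace transform of $\eta-\sigma^2/2$.

Under $P_{\phi_x}$ the mean of $\zeta$ is $t-b+o(1)$, by the choice of $\theta$. Passing to $P_{\phi_x+\omega}$ changes it by
$$\int\phi_xe^{\phi_x}(e^\omega-1)d\mu=\int(e^{\phi_x}-1)\omega\,d\mu+O(\vartheta\sqrt t)=o(\sqrt t).$$
The variance is asymptotic to $2t$. By (3.5), $P_{\phi_x+\omega}(\zeta\in J)\sim|J|/\sqrt{4\pi t}$ for every bounded interval $J$ of positive length, whatever $\omega$ is.

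It follows that under $P_{\phi_x}(\cdot\mid\zeta\in J)$ the finite-dimensional laws of $\eta_t$ converge to those of $\eta-\sigma^2/2$. By (3.2) and (3.3), $\eta_t'(v)$ has bounded conditional exponential moments, which gives tightness in $C[0,R]$. The same inequalities, with $D=2\int_0^R|\eta_t'|$, show that $\{|\zeta|>y\}$ contributes at most $Cpe^{-y}$ to (3.7). So (3.7) is asymptotic to
$$\frac p{\sqrt{4\pi}}\int e^{-y}P\Big\{y+\max_{[0,R]}(\eta-\sigma^2/2)>0\Big\}dy=\frac{p\,\mathcal H(R)}{\sqrt{4\pi}}.\qquad∎$$

Proof of Theorem 3.1 : Lemma 3.4 shows that $\mathcal H(R)$ is subadditive, so $\mathcal H=\lim\mathcal H(R)/R$ exists and is finite. Choose $d$ with $\pi_d<\frac12(4\pi)^{-1/2}$ and consider exceedances at points $(d+1)w$ apart. Lemma 3.3 and the case $R=0$ of Lemma 3.4 give $\mathcal H\ge1/(2d+2)>0$.

Divide a segment into blocks of $R$ cells. By the same two lemmas, the probability of an exceedance in the segment is
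$$te^{-k}e^{-z}\Big\{\frac{\mathcal H(R)}{R\sqrt{4\pi}}+O\Big(\frac1R\sum_{d=0}^R\pi_d\Big)+o(1)\Big\}.$$
By (3.6) the gaps and the incomplete last segment are negligible. Independence of the segments, with $t\to\infty$ and then $R\to\infty$, gives the theorem with $W=|I|\mathcal H/\sqrt{4\pi}$. In case (A), $\eta$ is linear and direct integration gives $\mathcal H(R)=1+R\sigma(1)/\sqrt{2\pi}$. This yields the stated $W$. ∎

Proof of Theorem 2.1 in cases (A) and (B) : Since $K\ge0$, eventually $\tilde S_{u_n}$ lies between the fields $\tilde S_t$ with $t=T_n\pm\epsilon_n$. For either $t$, comparison of sums with integrals gives
$$|m_n-E\tilde S_t|\le C(1+\nu(t)\epsilon_n)=o(1/\vartheta).$$
With $\phi_x$ as in Theorem 3.1, we also have
$$|m_n(\psi(\theta)-\theta)-\Psi(\phi_x)|\le C\vartheta^2\Big(1+\nu(t)\epsilon_n+\int_0^t\nu(u)e^{-\lambda u}du\Big)\to0.$$
Thus $\theta\tilde S_t-m_n\psi(\theta)=N(\phi_x)-\Psi(\phi_x)+o(1)$ uniformly on $I$. Lemmas 2.3 and 2.4 and Theorem 3.1, applied with each of the two values of $t$, give matching upper and lower bounds in (2.1). ∎

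## 4. Poisson field related to the estimator when $h_n=c/n$

Here $\theta$ does not tend to zero, and the early observations are never forgotten. The two-level barrier below, and the scheme of Lemma 4.3(b), come from Aïdékon (2013). Conditioning on the coarse scales follows Madaule (2015) and Ding, Roy and Zeitouni (2017). Lemma 4.2 takes the place of the tree structure and of Gaussian estimates.

Notation is chosen afresh. Let $\Pi$ be a Poisson process on $R\times(0,\infty)$ with intensity $e^udy\,du$. Let $\mathcal F_t$ be generated by its points with $u\le t$ and by a $\sigma$-field $\mathcal F_0$ independent of $\Pi$.

For $x$ in a compact interval $J$, let $\kappa_x$ be functions vanishing outside $[-A,A]$, either all non-negative or all non-positive, such that
$$|\kappa_x(v)-\kappa_{x'}(v')|\le A(|x-x'|^\lambda+|v-v'|),\qquad\int(\kappa_xe^{\kappa_x}-e^{\kappa_x}+1)\,dv=1.\tag{4.1}$$
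Put $\alpha(x)=\int\kappa_xe^{\kappa_x}dv$, and enlarge $A\ge1$ so that it bounds $|\kappa_x|$, $|\alpha|$ and $|J|$. Constants depend only on $A$, $\lambda$ and the parameters indicated. Define
$$V_t(x)=\sum_{(y,u)\in\Pi,\ u\le t}\kappa_x(e^u(x-y))-\alpha(x)t.$$

The process $e^{V_t(x)+t}$ is a martingale of mean one. Let $P_x$ be the law with this density on $\mathcal F_t$. Under $P_x$, $\xi_t=V_t(x)$ is a centred non-lattice Lévy process. Its jumps are bounded by $A$, and its variance at time one is bounded away from $0$ and $\infty$. As the jumps have one sign,
$$\sup_{j\le u\le j+1}\pm V_u(x)\le\max\{\pm V_j(x),\pm V_{j+1}(x)\}+A.\tag{4.2}$$

The *path* of $x$ is the sequence $V_0(x),V_1(x),\dots$. For $z\ge0$, let $\mathcal B(m,y,z)$ be the set of sequences $(a_0,\dots,a_m)$ such that
$$a_j\le z\ \ (j\le m/4),\qquad a_j\le y+z\ \ (3m/4\le j\le m),\qquad a_m\ge y.$$

**Lemma 4.1 :** (a) *$P_x\{\xi\in\mathcal B(m,y,z)\}\le C(1+z)^3(1+m)^{-3/2}$.*

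(b) *There are positive functions $\mathcal R_x,\mathcal R_x^*$, with $z\le\mathcal R_x(z)\le z+2A$, having the following property. Fix $z\ge0$ and a continuous $F$ with $0\le F(v)\le Ce^{-v}$. If $m\to\infty$, $m'/m\to1/2$, $y\to-\infty$ and $y=o(\sqrt m)$, then*
$$m^{3/2}E_x\Big[F(y-\xi_m);\ \max_{j\le m}\xi_j\le z,\ \max_{m'\le j\le m}\xi_j\le y\Big]\to\mathcal R_x(z)\int_0^\infty F\mathcal R_x^*\,dv<\infty.$$

Proof : By (4.2) and optional stopping at the continuous-time passage over $z+A$,
$$E_x\Big[z-\xi_m;\ \max_{j\le m}\xi_j\le z\Big]\le z+2A.\tag{4.3}$$
By Harris' inequality the left side is at least $E_x(-\xi_m)_+\,P_x(\max_{j\le m}\xi_j\le z)$. So this probability is at most $C(1+z)(1+m)^{-1/2}$, and likewise for $-\xi$. By the Berry–Esseen theorem the same bound holds for the probability that $\xi_m$ lies in a given interval of length $z$. Apply the three bounds to the first quarter, the reversed last quarter and the middle of the walk. This gives (a).

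For $z=0$, part (b) is Lemma 2.3 of Aïdékon (2013), which holds for every centred non-lattice walk of finite variance. For $z>0$, split the walk at the first time $i<m'$ at which it attains its maximum. By (a), the probability that $i$ is a strict ladder epoch of height at most $z$ is $O((1+i)^{-3/2})$. Also by (a), the expectation over the remaining walk is $O(m^{-3/2})$, uniformly in $i$.

By dominated convergence, the limit for $z=0$ is multiplied by the ladder renewal function at $z$. By Wald's identity this function is proportional to the mean position at the first integer time with $\xi_j>z$. Call this mean $\mathcal R_x(z)$. Optional stopping and (4.3) give $z\le\mathcal R_x(z)\le z+2A$. ∎

Let $Q\subset J$ be an interval of length at most $Re^{-m}$, and let $x\in Q$. Put
$$D=C_R\Big\{1+\sum e^{-\lambda(m-u)/2}\Big\},$$
summing over the points with $u\le m$ and $|x-y|\le(A+R)e^{-u}$. Estimating term by term with (4.1), we can choose $C_R$ so that
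$$|V_j(x')-V_j(x)|\le e^{-\lambda(m-j)/2}D\qquad(x'\in Q,\ j\le m).\tag{4.4}$$
For a set $\mathcal A$ of sequences, $\mathcal A^r$ denotes its closed $r$-neighbourhood in the maximum norm.

**Lemma 4.2 :** *If $a_m\ge y$ throughout $\mathcal A$, then for $d\ge0$,*
$$P\{(V_j(x))_{j\le m}\in\mathcal A^D,\ D\ge d\}\le C_R'\,e^{-d-m-y}\sum_{r\ge1}e^{-r}P_x(\xi\in\mathcal A^r).$$

Proof : Change measure and split according to $r=\lceil D\rceil$. The left side is at most
$$e^{-d-m-y}\sum_{r\ge1}e^{-2(r-1)}E_x[e^{4D};\ \xi\in\mathcal A^r].$$
The expectation $E_xe^{4D}$ is bounded. Weighting $P_x$ by $e^{4D}$ and normalizing adds to $\Pi$ an independent Poisson process. Its total mass is at most a constant, depending on $R$, times $\int_0^me^{-\lambda(m-u)/2}du$, and so is bounded. The added points move the whole path by at most $A$ times their number. This number has bounded exponential moments of every order, and summing over its values proves the lemma. ∎

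Note that $\mathcal B(m,y,z)^r\subset\mathcal B(m,y-r,z+2r)$. Hence, if $|Q|\le e^{-m}$,
$$P\{\text{some }x\in Q\text{ has its path in }\mathcal B(m,y,z)\}\le Ce^{-m-y}(1+z)^3(1+m)^{-3/2}.\tag{4.5}$$
By scaling, the same bound holds for the paths $(V_{i+j}-V_i)_{j\le m}$ if $|Q|\le e^{-i-m}$.

Let $b=-\frac32\log t$. For integer $t$ and $L>0$, put $\beta_j=L$ for $j\le t/2$ and $\beta_j=b+L$ for $t/2<j\le t$. Call $x$ *$L$-regular* if $V_j(x)\le\beta_j$ for all $j\le t$.

Divide $J$ into cells $Q$ of length $e^{-t}$, the last possibly shorter. For $H\ge0$, let $E_Q$ be the event that $Q$ contains an $L$-regular point with $V_t\ge b-H$. Let $\mathcal G_L$ be the event that $V_j(x)\le L$ for all integers $j\ge0$ and all $x\in J$.

**Lemma 4.3 :** *The following hold uniformly over fields with given $A,\lambda$.*

(a) *$P(\mathcal G_L)\to1$ as $L\to\infty$, and $\max_JV_m\to-\infty$ in probability.*

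(b) *For fixed $H$,*
$$\lim_{L\to\infty}\limsup_{t\to\infty}P\{\text{some }x\text{ with }V_t(x)\ge b-H\text{ is not }L\text{-regular}\}=0.$$

(c) *For $0\le m\le t$, with $q_m=(1+\min(m,t-m))^{-3/2}$,*
$$E[P(E_Q\mid\mathcal F_m)^2]\le C_{L,H}\,e^{m-2t}q_m.$$

Proof : (a) A path which first exceeds $L$ at time $m$ lies in $\mathcal B(m,L+i,L+1)$ for some integer $i\ge0$. Summing (4.5) over intervals, $i$ and $m$ gives $P(\mathcal G_L^c)\le C(1+L)^3e^{-L}$. On $\mathcal G_L$, a path with $V_m\ge-\log m$ lies in $\mathcal B(m,-\log m,L+\log m)$. Such a path exists with probability $O(m^{-1/2}\log^3m)$.

(b) Work on $\mathcal G_{L'}$ with $L'<L$ fixed. For a point as in (b), $\max_{t/2<j\le t}V_j$ is attained at some time $t-m$. It lies in $[b+i,b+i+1)$ for an integer $i$ with $L-1\le i\le L'+|b|$.

Up to time $t-m$ the path lies in $\mathcal B(t-m,b+i,z)$, where $z=L'+1$ if $m\le t/4$ and $z=L'+1+|b|$ otherwise. Its later increments lie in $\mathcal B(m,-i-H-1,i+H+2)$.

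For $m\le t/4$ there are two bounds on the probability that such a point exists. Inequality (4.5) at time $t-m$ gives $Ce^{-i}$. Lemma 4.2 at time $t$, with Lemma 4.1(a) for each of the two pieces, gives $C(1+i)^3(1+m)^{-3/2}$. Use the first bound for $m\le e^{i/2}$ and the second otherwise. The total is at most
$$C_{L',H}\sum_{i\ge L-1}(1+i)^3e^{-i/4}.$$
For $m>t/4$ the second bound holds with an extra factor $\log^3t$, and these terms total $O(t^{-1/2}\log^7t)$. Let $t$, $L$ and $L'$ tend to infinity in this order.

(c) Let $F_i$ be the event that some $x\in Q$ respects the barrier up to time $m$ and has $\beta_m-V_m(x)\in[i,i+1)$. By (4.5), with $y=\beta_m-i-1$,
$$P(F_i)\le Ce^{-m-\beta_m+i}(1+i)^3(1+m)^{-3/2}\omega_m,$$
where $\omega_m=\log^3t$ for $t/2<m\le2t/3$ and $\omega_m=1$ otherwise.

For such a point to realize $E_Q$, its increments after time $m$ must lie in $\mathcal B(t-m,\,b-H-\beta_m+i,\,i+H+L+1)$. Therefore
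$$P(E_Q\mid\mathcal F_m)\le Ce^{m-t+\beta_m-b}(1+t-m)^{-3/2}\sum_{i\ge0}e^{-i}(1+i)^3\,1_{F_i}.$$
By Minkowski's inequality the second moment is at most
$$Ce^{m-2t}e^{\beta_m-2b}(1+m)^{-3/2}(1+t-m)^{-3}\omega_m.$$
This is at most $Ce^{m-2t}q_m$, both for $m\le t/2$ and for $m>t/2$. ∎

The *separation index* of two cells, or of two points, is the least integer $m\in[0,t]$ such that their distance is at least $2Ae^{-m}$. It is $t$ if there is no such integer. The fields on them up to time $t$ are conditionally independent given $\mathcal F_m$. There are at most $Ce^{2t-m}$ pairs of cells with index $m$. For each such pair, (c) and the Cauchy–Schwarz inequality give
$$P(E_Q\cap E_{Q'})\le C_{L,H}\,e^{m-2t}q_m.\tag{4.6}$$

For bounded measurable $\varphi$ define the derivative martingale
$$Z_t(\varphi)=-\int_J\varphi(x)V_t(x)e^{V_t(x)+t}dx.$$
We treat it by truncation, as Biggins and Kyprianou (2004) did for branching random walks.

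**Lemma 4.4 :** *As $t\to\infty$ through real values, $\int_Je^{V_t+t}dx\to0$ and $Z_t(\varphi)$ has a finite limit $Z(\varphi)$, almost surely. Moreover:*

(a) *$Z(\varphi_n)\to0$ in probability if $\int|\varphi_n|\to0$;*

(b) *$Z(\varphi)>0$ almost surely if $\varphi>0$;*

(c) *if $|J|=1$, then $P\{Z(1)>\delta\}>\delta$ for some $\delta=\delta(A,\lambda)>0$.*

Proof : We may take $\varphi\ge0$. By optional stopping under $P_x$,
$$Y_t(x)=(L+A-V_t(x))\,e^{V_t(x)+t}\,1\{\textstyle\sup_{u\le t}V_u(x)\le L\}$$
is a non-negative supermartingale with mean in $[L,L+A]$. Hence $\int\varphi Y_t$ converges, and so does the non-negative martingale $\int\varphi e^{V_t+t}$.

On $\mathcal G_{L-A}$ the indicator is always one, by (4.2). Since $\max V_m\to-\infty$ in probability, the second limit is zero. Thus $Z(\varphi)$ exists and equals $\lim\int\varphi Y_t$ on $\mathcal G_{L-A}$. Fatou's lemma gives (a). As $Y_t$ increases with $L$, we also have $Z(\varphi)\ge\lim\int\varphi Y_t$ for every $L$.

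Take $L=1$ and integer $t$. Lemma 4.1(a) gives $EY_m(x)^2\le Ce^m(1+m)^{-3/2}$. For points with separation index $m$, $EY_t(x)Y_t(x')\le EY_m(x)Y_m(x')$, and such pairs have measure at most $Ce^{-m}$. Hence $\int\varphi Y_t$ is bounded in $L^2$, with mean at least $\int\varphi$. The Paley–Zygmund inequality gives (c), and gives $P\{Z(\varphi)>0\}>0$ when $\varphi>0$.

Finally, each $V_k$ is bounded on $J$. So $Z(\varphi)>0$ if and only if the corresponding limit for $V_t-V_k$ is positive. Kolmogorov's zero-one law gives (b). ∎

Since $\int|V_t|e^{V_t+t}dx$ stays bounded, $Z_t(\varphi e^g)$ converges almost surely for all continuous $g$ simultaneously. So $g$ may be random.

**Theorem 4.5 :** *There is a bounded positive measurable function $\mathcal C(x)$, depending on $x$ only through $\kappa_x$, such that for every $\mathcal F_\infty$-measurable continuous function $g$,*
$$P\Big\{\max_J(V_t+g)\le-\tfrac32\log t\Big\}\to E\exp\{-Z(\mathcal Ce^g)\}$$
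*as $t\to\infty$ through real values.*

Proof : *Step 1: approximating events.* First let $t$ be an integer, and let $g$ be $\mathcal F_{k_0}$-measurable with finitely many possible values. Fix $\varepsilon\in(0,1)$ with $|g|\le1/\varepsilon$, and put $H=1+1/\varepsilon$. We shall choose large integers $L,R,d,l$ in this order, depending only on $\varepsilon,A,\lambda$.

Group the cells into blocks $B$ of $R$ cells, leaving out an incomplete last block. For each $B$ choose, independently of everything else, $x=x_B$ uniform on $B$ and $U_B$ uniform on $[0,1/l]$. Let $V^x$ be the stationary field built from $\Pi$ with the single kernel $\kappa_x$. For $x'\in B$ put
$$\hat V_j(x')=\begin{cases}V_j(x)+g(x),&j\le t-l,\\V_{t-l}(x)+g(x)+U_B+V^x_j(x')-V^x_{t-l}(x'),&t-l<j\le t.\end{cases}$$
Let $\hat E_B$ be the event that some $x'\in B$ has $\hat V_j(x')\le\beta_j$ for all $j$ and $\hat V_t(x')\ge b$. Let $D_B$ be the variable in (4.4) for $B$, $x_B$ and $m=t$. Put $E_B^*=\hat E_B\cap\{D_B\le d\}$.

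On $\{D_B\le d\}$, by (4.1) and (4.4),
$$|\hat V_j(x')-V_j(x')-g(x')|\le de^{-\lambda l/2}+1/l+o(1)<\varepsilon\tag{4.7}$$
once $l$, and then $t$, is large. Consequently $E_B^*$ implies $\max(V_t+g)>b-\varepsilon$. It also implies $E_Q$, with parameters $L+H$ and $H$, for some $Q\subset B$.

Suppose that $\hat E_B$ occurs, or that $B$ contains an $(L-H)$-regular point with $V_t\ge b-H$. In either case the term-by-term estimate behind (4.4) puts the path of $x_B$ in $\mathcal B(t,b-H,L+2H)^{D_B}$. By Lemmas 4.1(a) and 4.2, the expected number of such blocks with $D_B>d$ is at most
$$C_{L,R,H}\,e^{-d}.\tag{4.8}$$
By Lemma 4.3(b), (4.7) and (4.8), the event $\max(V_t+g)>b+\varepsilon$ therefore implies $\bigcup E_B^*$, outside an event whose probability is small for large $L$ and $d$. The incomplete block adds only $O(e^{-t})$ to that probability, by Lemma 4.3(c) with $m=t$.

*Step 2: Poisson approximation.* Fix $k\ge k_0$ and condition on $\mathcal F_k$. Call two blocks neighbours if their distance is at most $2(A+R)e^{-k}$. Each $E_B^*$ is conditionally independent of the family of events of its non-neighbours. Theorem 1 of Arratia, Goldstein and Gordon (1989) then gives
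$$\Big|P\Big(\text{no }E_B^*\text{ occurs}\Bigm|\mathcal F_k\Big)-\exp\Big\{-\sum_BP(E_B^*\mid\mathcal F_k)\Big\}\Big|\le b_1+b_2.$$
Here $b_1$ is the sum of $P(E_B^*|\mathcal F_k)P(E_{B'}^*|\mathcal F_k)$ over neighbours, including $B=B'$. The term $b_2$ is the sum of $P(E_B^*\cap E_{B'}^*|\mathcal F_k)$ over distinct neighbours.

Lemma 4.3(c) gives $Eb_1\le C_{L,R,H}\,q_k$. At most $Ce^{2t-m}\min(1,e^{t-m}/R)$ pairs of cells with index $m$ lie in different blocks. So, by (4.6),
$$Eb_2\le C_{L,H}\sum_{k-C_R\le m\le t}q_m\min(1,e^{t-m}/R).$$
Hence
$$\limsup_{k\to\infty}\limsup_{t\to\infty}E(b_1+b_2)\le C_{L,H}\sum_{j\ge0}(1+j)^{-3/2}\min(1,e^j/R),$$
which is small for large $R$. By (4.8), replacing $E_B^*$ by $\hat E_B$ in the exponent also causes only a small mean error.

*Step 3: the conditional mean.* Let $\Phi_x(\zeta)$ be the probability that the requirements of $\hat E_B$ for $j>t-l$ are met, given $x_B=x$ and $\hat V_{t-l}=b+\zeta$. By translation and scale invariance it does not depend on $B$ or $t$. It is continuous in $\zeta$ because of $U_B$. Also $\Phi_x(\zeta)\le C_{R,l}e^{2\zeta}$, since the number of points involved is Poisson with bounded mean. Put $F_x(v)=e^{v-L}\Phi_x(L-v)$.

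Write $m=t-l-k$, $z=L-V_k(x)-g(x)$ and $y=b+z$. Change measure between times $k$ and $t-l$. This shows that $\sum_BP(\hat E_B|\mathcal F_k)$ is the integral of
$$\frac{e^l}R\,e^{V_k(x)+g(x)+k}\;t^{3/2}E_x\Big[F_x(y-\xi_m);\ \max_{j\le m}\xi_j\le z,\ \max_{t/2-k<j\le m}\xi_j\le y\Big]$$
over those $x$ in the blocks which satisfy $\max_{j\le k}V_j(x)+g(x)\le L$. By Lemma 4.1, given $\mathcal F_k$, the integrand converges boundedly to
$$\mathcal C_\varepsilon(x)\mathcal R_x(z)e^{V_k(x)+g(x)+k},\qquad\mathcal C_\varepsilon(x)=\frac{e^l}R\int_0^\infty F_x\mathcal R_x^*\,dv.$$
The same lemma with $z=1$ shows that $\mathcal C_\varepsilon$ is bounded and measurable.

On $\mathcal G_{L-H}$ the restriction on $x$ is void. Since $\mathcal R_x(z)=-V_k(x)+O(1)$, Lemma 4.4 shows that on this event the limiting integral tends to $Z(\mathcal C_\varepsilon e^g)$ as $k\to\infty$. Choose $L,R,d,l$ so that all the errors total at most $\varepsilon$. We obtain
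$$\begin{aligned}\limsup_tP\{\max(V_t+g)\le b-\varepsilon\}-\varepsilon&\le Ee^{-Z(\mathcal C_\varepsilon e^g)}\\&\le\liminf_tP\{\max(V_t+g)\le b+\varepsilon\}+\varepsilon.\end{aligned}\tag{4.9}$$

*Step 4: convergence of $\mathcal C_\varepsilon$.* Fix $x$ and consider the stationary field $V^x$ on $[0,1]$. For this field (4.9) holds with the constant $\mathcal C_\varepsilon(x)$. By Lemma 4.4, its transform $\mathcal L(\rho)=Ee^{-\rho Z(1)}$ is continuous and strictly decreasing on $[0,\infty]$.

Apply (4.9) with the constant functions $g_0\pm\varepsilon$. Every limit point $\mathcal C(x)\in[0,\infty]$ of $\mathcal C_\varepsilon(x)$, as $\varepsilon\to0$, then satisfies
$$\lim_tP\{\max V_t^x+g_0\le b\}=\mathcal L(\mathcal C(x)e^{g_0}).$$
Hence $\mathcal C_\varepsilon(x)$ converges.

Take $\delta$ from Lemma 4.4(c). By Lemma 4.3(b) there is $H_0$, independent of $x$, with $\liminf P\{\max V_t^x\le b+H_0\}\ge1-\delta/4$. For small $\varepsilon$, (4.9) gives $\mathcal L(\mathcal C_\varepsilon(x)e^{-H_0-1})\ge1-\delta/2$. But $\mathcal L(\rho)\le1-\delta(1-e^{-\rho\delta})$. So $\mathcal C_\varepsilon(x)$ is bounded uniformly in $x$ and in small $\varepsilon$.

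For positivity, count the events $E_Q$ which occur, with $L=H=1$. The mean of this count is bounded away from zero, by Lemma 4.1(b) applied at one point of each cell. Its second moment is bounded, by (4.6). Thus $\liminf P\{\max V_t^x\ge b-1\}>0$, and so $\mathcal C(x)>0$.

*Step 5: conclusion.* We now have $\mathcal C_\varepsilon\to\mathcal C$ in $L^1(J)$. Lemma 4.4(a) and (4.9), applied to $g\pm\varepsilon$, prove the theorem for integer $t$ and the functions $g$ of Step 1. Every $\mathcal F_\infty$-measurable continuous $g$ is a uniform limit in probability of such functions. Both sides are monotone in $g$ and the limit is continuous under constant shifts, so the result extends to all $g$.

For $t\in\tau+\mathbb N$, $0<\tau<1$, apply this result to $V_{\tau+j}-V_\tau$ with space dilated by $e^\tau$, and absorb $V_\tau$ into $g$. By Lemma 4.4 the limit is the same. Finally, $V_t+\alpha t$ is monotone in $t$. Sandwiching $t$ between points of a fine grid gives convergence through all real $t$. ∎

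Proof of Theorem 2.1 in case (C) : Let $F$ be the distribution function of $f$ and put $\bar x=cF(x)$. The points $(cF(X_i),u_i)$ have intensity $e^udy\,du$ for $0<y<c$. Complete them by independent points to a process on $R\times(0,\infty)$. Only finitely many added points affect $J=cF(I)$, which is compact in $(0,c)$. The kernels
$$\kappa_{\bar x}(v)=\theta(x)K\big(v/(cf(x))\big)$$
satisfy (4.1), with $\alpha(\bar x)=1+cf(x)\psi(\theta(x))$. For the negative sign this uses (iv).

We have $F(x)-F(y)=f(x)(x-y)(1+O(|x-y|^\lambda))$. So for large $i$, the contributions of the $i$th point to $V_t(\bar x)$ and to $\theta\tilde S_t(x)$ differ by $O(h_i^\lambda)$. Both vanish unless $|x-X_i|\le Ch_i$. By (2.4) these differences form a uniformly convergent series.

The sequence $m_n-cfT_n$ also converges uniformly on $I$. Together with Lemma 2.4 this gives, almost surely and uniformly on $I$,
$$G_n(x)-T_n=V_{u_n}(\bar x)+g(\bar x)+o(1)\tag{4.10}$$
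for a random continuous function $g$ determined by the Poisson process.

Since $u_n-T_n\to0$ and $V_t+\alpha t$ is monotone, we may sandwich $u_n$ between non-random times tending to $T_n$. Theorem 4.5 and Lemma 2.3 then give (2.1) with $W=Z(\mathcal Ce^g)$. By Lemma 4.4, $W$ is finite and positive. The same lemma and (4.10) give (2.2), with $\mathcal C_0(x)=cf(x)\mathcal C(\bar x)$. ∎

Example : Let $K(v)=(1-|v|)_+$. Then $\gamma=2/3$, $\int K'^2=2$ and $\psi(\theta)=2(e^\theta-1-\theta)/\theta$. For $h_n=n^{-s}$, $s<1$, the constant in (2.1) is $W=(|I|/2\pi)\{3(1-s)/(1+s)\}^{1/2}$.

For $h_n=c/n$ with $cM=1$, the positive root of $\iota(\theta)=1$ is about $1.245$, and $\max_I(f_n-f)$ tends to about $1.39M$. Replacing $\psi^*$ by its Gaussian approximation would give $(2\gamma M/c)^{1/2}\approx1.15M$. At this bandwidth, therefore, Gaussian standardization misses even the first order of the maximal deviation.

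## REFERENCES

AÏDÉKON, E. (2013): Convergence in law of the minimum of a branching random walk. *Ann. Probab.*, **41**, 1362–1426. Lemma numbers refer to arXiv:1101.1810.

ARRATIA, R., GOLDSTEIN, L. and GORDON, L. (1989): Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.*, **17**, 9–25.

BARRAL, J. and FAN, A.-H. (2005): Covering numbers of different points in Dvoretzky covering. *Bull. Sci. Math.*, **129**, 275–317.

BICKEL, P. J. and ROSENBLATT, M. (1973): On some global measures of the deviations of density function estimates. *Ann. Statist.*, **1**, 1071–1095.

BIGGINS, J. D. and KYPRIANOU, A. E. (2004): Measure change in multitype branching. *Adv. Appl. Probab.*, **36**, 544–581.

DEHEUVELS, P. (1974): Estimation séquentielle de la densité. Thesis, Université Paris VI.

DEHEUVELS, P. and MASON, D. M. (1992): Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.*, **20**, 1248–1287.

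DING, J., ROY, R. and ZEITOUNI, O. (2017): Convergence of the centered maximum of log-correlated Gaussian fields. *Ann. Probab.*, **45**, 3886–3928.

FAN, A.-H. (2002): How many intervals cover a point in Dvoretzky covering? *Israel J. Math.*, **131**, 157–184.

FANG, M. and ZEITOUNI, O. (2012): Branching random walks in time inhomogeneous environments. *Electron. J. Probab.*, **17**, no. 67.

FORMICA, M. R., OSTROVSKY, E. and SIROTA, L. (2024): Confidence regions for the multidimensional density in the uniform norm based on the recursive Wolverton–Wagner estimation. arXiv:2409.01451.

GINÉ, E. and NICKL, R. (2010): Confidence bands in density estimation. *Ann. Statist.*, **38**, 1122–1170.

MADAULE, T. (2015): Maximum of a log-correlated Gaussian field. *Ann. Inst. H. Poincaré Probab. Statist.*, **51**, 1369–1431.

PICKANDS, J. (1969): Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.*, **145**, 51–73.

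PRAKASA RAO, B. L. S. (1979): Sequential nonparametric estimation of density via delta-sequences. *Sankhyā*, Ser. A, **41**, 82–94.

STUTE, W. (1982): A law of the logarithm for kernel density estimators. *Ann. Probab.*, **10**, 414–422.

WEGMAN, E. J. and DAVIES, H. I. (1979): Remarks on some recursive estimators of a probability density. *Ann. Statist.*, **7**, 316–327.

YAKIR, B. (2013): *Extremes in Random Fields: A Theory and Its Applications*, Wiley, Chichester.
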